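# Verma Faithfulness and Testable Identification Under a Known Causal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Triangulating a causal effect across candidate models calls for diagnostics that vanish only when a model's formula is right. Beyond covariate adjustment, such diagnostics are often independences in inverse weighted distributions. Their use has rested on *Verma faithfulness*, the assumption that these independences arise only from valid interventions. We study this assumption in hidden variable DAGs with finite state spaces, positive probabilities and a known causal order, for weights that condition on all earlier retained variables.

We first give a graphical rule that lists, for almost every parameter value, exactly the independences produced by any sequence of weightings and marginalizations, valid or not. We then show that Verma faithfulness can fail for almost all parameters, but holds almost everywhere for constraints that need all of their weights. Finally, we consider an anchor variable that comes first, directly causes the treatment, and has no other edge in the candidate graph. We characterize the identifying candidates whose formula can be certified, almost everywhere, by equality constraints. The criterion can be checked in polynomial time.

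## 1 Introduction

An analyst who doubts every available causal model may prefer to let the data decide how much each should count. Bhattacharya, Ocelli and Westling (2026) pair each identifying functional $\psi_k$ with a diagnostic $\beta_k$, and average the functionals with weights that favor small diagnostics. Their guarantee needs one candidate that is both correct and testable, and it needs $\beta_k=0$ to imply that $\psi_k$ is right.

Two questions lie under this guarantee. The first is why a vanishing diagnostic should have causal meaning. For ordinary independences, Meek (1995) proved that almost every parameter value is faithful to the graph. For independences that appear after inverse weighting, Bhattacharya et al. assume more: the independence must also imply that the weights represent an intervention. Meek's theorem does not cover this, because the weights may come from a wrong model. The second question is which candidates have a diagnostic at all.

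**Contributions.** We answer both questions for positive discrete models with a known causal order, and for weights that condition on all earlier retained variables. Any variable may be binary.

- Theorem 1 extends Meek's theorem to arbitrary sequences of such weightings and marginalizations.
- Theorem 2 proves Verma faithfulness, almost everywhere, for every constraint from which no weight can be dropped. That condition involves only the observed distribution.
- Theorem 3 considers every candidate graph that identifies the effect of one treatment, supplied with one anchor. It says exactly when the formula can be certified by equality constraints, almost everywhere and without knowledge of the true graph.

The main difficulty is that an invalid weight places the same parameters in several parts of the weighted distribution. One can no longer isolate a connecting path by switching off the other edges. We instead show that each invalid weight leaves poles that nothing else can cancel.

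**Related work.** Verma constraints go back to Robins (1986) and Verma and Pearl (1990). Tian and Pearl (2002) and Richardson et al. (2023) derive them from a given graph by valid operations. Evans (2018) shows that they account for all equality constraints of discrete models. These results do not give a separation criterion for operations chosen from the wrong graph.

Entner et al. (2013) certify backdoor adjustment with an anchor. Bhattacharya and Nabi (2022) certify the frontdoor model, assuming Verma faithfulness. Jaber et al. (2019) treat identification from ordinary independences. Freni et al. (2026), and the preprints arXiv:2612.07232, 2612.17270 and 2612.42691, ask whether a formula is valid in a specified graph. Here the true graph is unknown.

## 2 Causal Graph Preliminaries

Let $\mathcal G$ be a causal DAG on observed variables $V$ and hidden variables $U$. We assume the following throughout.

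- $\mathcal A_1$: Every variable has finitely many states, at least two, and every table $g_v=P(v\mid \mathrm{pa}(v))$ is strictly positive.
- $\mathcal A_2$: A total order $<$ on $V$ is known in which ancestors precede descendants.

"Almost every" refers to Lebesgue measure on the tables, for fixed state spaces.

The latent projection $G$ of $\mathcal G$ is an acyclic directed mixed graph on $V$. It has $x\to y$ if there is a directed path from $x$ to $y$ with hidden intermediate vertices. It has $x\leftrightarrow y$ if some hidden vertex has such paths to both. Separation in $G$ (m-separation) agrees with d-separation in $\mathcal G$. A *district* is a connected component of the bidirected edges. A *sink* of a vertex set is a member with no child in that set.

A *derivation* $\sigma$ starts from $Q=P(V)$, with retained set $O=V$ and weighted set $F=\emptyset$. It applies steps of two kinds to variables in $O\setminus F$.

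- **Sum out $w$.** Marginalize $w$ and remove it from $O$.
- **Weight $m$.** Replace the chain rule factor $Q(m\mid O_{<m})$ by the uniform distribution, and add $m$ to $F$.

Write $Q_\sigma$ for the result, and call $Q_\sigma(O\setminus F\mid F)$ its *kernel*. A derivation is computed from $P(V)$ alone. Write $\mathcal G_{\mathrm{do}(F)}$ for $\mathcal G$ without the edges into $F$.

Now let $H$ be a candidate mixed graph that respects the order. A set $R$ is *reachable* in $H$ if it arises from $V$ by repeatedly deleting a sink or passing to a union of districts of the induced subgraph. Such a sequence defines a derivation: sum out each deleted sink and weight each discarded district. A positive law belongs to the *nested model* $\mathcal N(H)$ if every resulting kernel depends only on $R\cup\mathrm{pa}_H(R)$.

We use four known facts (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Evans, 2018; Evans and Richardson, 2019; Richardson et al., 2023).

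- **(N1)** If $P\in\mathcal N(H)$, the kernel $q_R$ does not depend on the sequence used to reach $R$. It is the product of the kernels of the districts of $H[R]$.
- **(N2)** If $G=H$, then $P\in\mathcal N(H)$ and $q_R=P(R\mid \mathrm{do}(V\setminus R))$.
- **(N3)** A polynomial identity that holds for all positive laws generated by DAGs with projection $H$, over all finite hidden state spaces, holds on $\mathcal N(H)$.
- **(N4)** Let $A$ be a treatment and $Y$ an outcome. Let $S$ be the ancestors of $Y$ in $H-A$, including $Y$. Then $H$ identifies $P(y\mid\mathrm{do}(a))$ if and only if every district $D$ of $H[S]$ is reachable. The formula is
$$\psi_H(y;a)=\sum_{S\setminus\{Y\}}\ \prod_D q_D\Big|_{A=a}.$$

## 3 Motivating Scenarios

**Scenario 1. Does a Verma constraint validate its weights?** Suppose the true graph is
$$Z\to A\to M_1\to Y\leftarrow M_2,\qquad A\leftrightarrow Y\leftrightarrow M_2 .$$
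No set separates $Z$ from $Y$. Weighting $M_1,M_2$ and summing out $A$ gives
$$\sum_a P(a\mid z)\,P(y\mid z,a,m_1,m_2)=P(y\mid m_2,\mathrm{do}(m_1)).$$
This is free of $z$, so a Verma constraint holds. Yet it differs from $P(y\mid\mathrm{do}(m_1,m_2))$ for almost every parameter. Verma faithfulness in its unrestricted form therefore fails almost everywhere here. The weight for $M_2$ was unnecessary, since conditioning on $M_2$ gives the same constraint. Theorem 2 shows that unnecessary weights are the only generic source of failure.

**Scenario 2. Is every identifying model testable?** Let $H_2$ have edges
$$Z\to A,\quad W_1\to A\to Y_1\to Y\leftarrow Y_2,\qquad A\leftrightarrow Y_2\leftrightarrow W_1\leftrightarrow Y_1 .$$
Obtain $H_3$ by adding $W_2\to A$ and $Y_3\to Y$, and replacing $A\leftrightarrow Y_2$ by $A\leftrightarrow Y_3\leftrightarrow W_2\leftrightarrow Y_2$. Both graphs identify the effect of $A$ on $Y$. Theorem 3 shows that $H_3$ has a diagnostic and $H_2$ has none.

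## 4 New Calculus for Weighted Distributions

### 4.1 The weighting rule

Define $G_\sigma$ by applying the steps of $\sigma$ to $G$. Summing out a variable is latent projection. Weighting is the following operation.

> **Rule for weighting $m$**
>
> Let $D$ be the district of $m$ in the current graph restricted to $O_{\le m}$. Let $\partial=D\cup\mathrm{pa}(D)$. Let $J$ be the vertices after $m$ that have a bidirected edge to $D$.
>
> 1. Delete all edges with an arrowhead at $m$, and all bidirected edges between $D$ and $J$.
> 2. Add a directed edge from each vertex of $\partial$ to each vertex of $J$.
> 3. Join every two vertices of $J$ by a bidirected edge.

When $J$ is empty, this is the usual graph of an intervention. Otherwise, confounding with later variables turns into direct dependence on all arguments of the weight.

**Theorem 1.** *Assume $\mathcal A_1$ and $\mathcal A_2$. For almost every parameter value, every derivation $\sigma$ and all disjoint $X,Y,C\subseteq O$ satisfy*
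$$X\perp\!\!\!\perp Y\mid C\ \text{ in }Q_\sigma\iff X\text{ and }Y\text{ are m-separated by }C\text{ in }G_\sigma .$$
*The implication from right to left holds for every parameter value.*

Appendix A contains the proof. We call a parameter value *generic* if the equivalence holds at it. An independence that holds at a generic value therefore holds at all values.

### 4.2 Verma faithfulness

**Theorem 2.** *Assume $\mathcal A_1$ and $\mathcal A_2$, and let the parameter be generic. Suppose that $X,Y,C$ partition the retained set of $\sigma$, and that $X\perp\!\!\!\perp Y\mid C$ in $Q_\sigma$.*

*(i) $X$ and $Y$ are d-separated by $C$ in $\mathcal G_{\mathrm{do}(F)}$.*

*(ii) If deleting any one weighting step from $\sigma$ destroys the independence, then*
$$Q_\sigma(O\setminus F\mid F)=P(O\setminus F\mid\mathrm{do}(F)).$$

Appendix B contains the proof. A variable whose weighting step is deleted stays in the independence statement.

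Given any constraint, an analyst can drop weights one at a time for as long as the constraint survives. At a generic parameter, the remaining derivation computes a true interventional distribution, and the constraint is a d-separation in its graph.

## 5 Applying the Calculus to Triangulation

### 5.1 Which candidate models are testable

We add an anchor.

- $\mathcal A_3$: The first observed variable is $Z$, and $Z\to A$ is an edge of $\mathcal G$.

In the true graph, $Z$ may be confounded with, and may cause, any other variable. An *anchored candidate* is a mixed graph $H$ on $V$ that respects the order, identifies $P(y\mid\mathrm{do}(a))$, and has $Z\to A$ as its only edge at $Z$.

A *diagnostic* for $H$ is a finite vector $\beta$ of rational functions of $P(V)$, defined on all positive laws, with two properties.

1. $\beta=0$ whenever $G=H$.
2. For every $\mathcal G$ satisfying $\mathcal A_1$–$\mathcal A_3$ and almost every parameter, $\beta=0$ implies $\psi_H(y;a)=P(y\mid\mathrm{do}(a))$ for all $y,a$.

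With $S$ as in (N4), an *obstruction* is a set that contains $A$, is connected by bidirected edges of $H$, and has all of its sinks in $S$. This relaxes the hedge of Shpitser and Pearl (2006), whose sinks lie in a single district of $H[S]$.

**Theorem 3.** *An anchored candidate $H$ has a diagnostic if and only if it has no obstruction with exactly two sinks. In that case the constraints defining $\mathcal N(H)$ form a diagnostic.*

Appendix C contains the proof. Necessity uses an idea of Shpitser et al. (2018): a suitable bidirected edge can be added without changing the nested model. Sufficiency rests on Theorem 1.

To check the criterion, fix a pair of vertices in $S$. Starting from $V$, alternately restrict to the ancestors of the pair within the current set and to the district of $A$. An obstruction with sinks in that pair exists exactly when this stabilizes at a set containing $A$. This takes polynomial time.

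There is no obstruction when $A$ has no bidirected path to a child, as in the standard backdoor and frontdoor graphs. There is none in the napkin graph below. In Scenario 2, each graph has one obstruction, with two sinks in $H_2$ and three in $H_3$.

### 5.2 Backdoor, frontdoor, napkin and longitudinal models

Often a few constraints suffice. Let $Y,C$ partition the retained set of a derivation, with $F\subseteq C$. The *arguments* of the weight of $m$ are $m$ itself and the variables on which $Q(m\mid O_{<m})$ depends at that step.

Call $w\in C$ a *witness* for $m$ if $Q_\sigma(Y\mid C)$ does not depend on $w$, and one of the following holds:

- $w$ is an argument of the weight of $m$;
- $\mathcal G$ has a directed path from $w$ to such an argument, on which only $w$ belongs to the final retained set.

**Proposition 1.** *Assume $\mathcal A_1$ and $\mathcal A_2$, and let the parameter be generic. If every weighted variable has a witness, then $Q_\sigma(Y\mid C)=P(Y\mid C\setminus F,\mathrm{do}(F))$.*

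Appendix B contains the proof. Weighting only the treatment gives the rule of Entner et al. (2013). Three further cases follow, each at generic parameters.

*Frontdoor.* Let $W$ be baseline covariates, and suppose that $Z\to A\to M_i$ for each mediator. If $\sum_aP(a\mid z,w)P(y\mid a,m,z,w)$ is free of $z$, it equals $P(y\mid z,w,\mathrm{do}(m))$. This is the constraint used by Bhattacharya et al. (2026).

*Napkin.* The napkin graph is $W_1\to W_2\to A\to Y$ with $A\leftrightarrow W_1\leftrightarrow Y$. Assume only this order, and consider
$$\frac{\sum_{w_1}P(w_1)P(a,y\mid w_1,w_2)}{\sum_{w_1}P(w_1)P(a\mid w_1,w_2)} .$$
The ratio arises by weighting $W_2$, summing out $W_1$ and weighting $A$. If the denominator depends on $w_2$ and the ratio does not, then $W_2$ witnesses both weights. By Proposition 1 and Theorem 2(i), the ratio is $P(y\mid\mathrm{do}(a))$. No extra anchor is needed.

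*Sequential treatments.* Suppose a baseline variable enters every propensity score, and the g-formula given that variable does not depend on it. Then the g-formula is correct.

### 5.3 Inference

Let $H_1,\dots,H_K$ be anchored candidates that satisfy the criterion of Theorem 3, with their nested constraints as diagnostics $\beta_k$. Let $\theta$ be the average causal effect and $\psi_k$ the value that $H_k$ assigns to it. From $n$ IID observations, form plug-in estimates $\psi_{k,n}$ and $\beta_{k,n}$. Following Bhattacharya et al. (2026), let $\psi_n$ average the $\psi_{k,n}$ with weights proportional to $\exp(-n^{2/3}\|\beta_{k,n}\|^2)$.

**Corollary 1.** *Assume $\mathcal A_1$–$\mathcal A_3$, let the parameter be generic, and suppose that $\mathcal C=\{k:\beta_k=0\}$ is nonempty. Then*
$$\sqrt n(\psi_n-\theta)=\frac1{|\mathcal C|}\sum_{k\in\mathcal C}\sqrt n(\psi_{k,n}-\theta)+o_P(1),$$
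*and the limit is a centered normal distribution.*

*Proof.* For $k\in\mathcal C$, the proof of Theorem 3 gives $\psi_k=\theta$. Also $\beta_{k,n}=O_P(n^{-1/2})$, so the unnormalized weight tends to one. The other weights are exponentially small with probability tending to one. The delta method completes the proof. ∎

## 6 Discussion and Conclusion

For ordered discrete models, the causal reading of a Verma constraint that needs all of its weights has the same justification as ordinary faithfulness. Theorem 3 also settles which anchored graphs can enter a triangulation with an equality diagnostic.

The results have limits. They are pointwise in the parameter and give no protection against near cancellations in finite samples. They do not cover continuous variables or a misspecified order. The nested constraints of a large candidate may be numerous, although the existence of a diagnostic is quickly decided. Strategies that need assumptions beyond a graph, such as homogeneous effects with an instrument, fall outside Theorem 3.

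# Supplementary Material

## A Proof of Theorem 1

### A.1 Representing a derivation by a DAG

A *network* is a DAG with a positive kernel at each node, in which each node is visible or hidden. The state of a node is a tuple of *coordinates*, and its kernel reads at least one coordinate of every parent. Write $x\Rightarrow n$ if there is a directed path of positive length from $x$ to $n$ whose intermediate nodes are hidden.

Start from $\mathcal G$ with $V$ visible. At the start and after each step, *prune* the hidden nodes that have no visible descendant. To sum out a variable, declare it hidden.

To weight $m$, take $D$ and $\partial$ from the rule, applied to the projection of the network. Let
$$K=\{x\text{ hidden}:x\Rightarrow d\text{ for some }d\in D\},$$
and let $\Omega$ be the ancestors of $O_{\le m}$, including $O_{\le m}$. The order and the definition of a district give the following.

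> **(K)** The node $m$ is a sink of $\Omega$. All parents of $K\cup D$ lie in $K\cup\partial$. All children of $K$ inside $\Omega$ lie in $K\cup D$. The set $K\cup D$ is connected by edges with tail in $K$.

Hence the law of $(K,m)$ given the rest of $\Omega$ is computed from the kernels of $K\cup D$. It depends only on the value $b$ of $\partial\setminus\{m\}$. Write $\mu_b$ for conditional probability given $O_{<m}$, and $l$ for the value of the coordinates that $m$ reads. The law of $K$ given $b$ and $m=j$ is
$$\kappa(x_K\mid b,j)=\frac{\mu_b(x_K)\,g_m(j\mid l)}{\Delta_{b,j}},\qquad \Delta_{b,j}=\sum_l\mu_b(l)\,g_m(j\mid l). \tag{1}$$

Modify the network in three ways, in the spirit of arc reversal (Shachter, 1986).

1. Add a hidden node, the *hub* of $m$. It holds a copy of every coordinate of $K$, and has parents $\partial$ and kernel $\kappa$.
2. Let every child of $K$ outside $K\cup D$ read the copies instead of the originals.
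3. Make $m$ a parentless uniform node.

A node that is neither a hub nor weighted is *plain*. It has one coordinate and keeps its original table.

**Lemma 1.** *For arbitrary positive kernels, these operations change the visible law as the derivation prescribes, and change the projection by the rule of Section 4.1.*

*Proof.* Summation is immediate. Weighting turns the joint law into the product of four terms: the old law of $\Omega\setminus(K\cup\{m\})$, the uniform law of $m$, the kernel $\kappa$, and the kernels outside $\Omega$. This is the law of the new network after the original nodes of $K$ are summed out. The hub has parents in $O_{\le m}$ and children outside $\Omega$, so the order is still respected.

The visible nodes outside $D$ that $K$ reached through hidden paths are exactly those of $J$. They are now reached from the hub instead. This creates the edges $\partial\to J$ and the bidirected clique on $J$, and removes the bidirected edges between $D$ and $J$. Edges into $m$ disappear. Paths within $K\cup D\setminus\{m\}$, and other paths avoiding $K$, are unchanged. ∎

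The global Markov property now gives the implication from right to left in Theorem 1.

### A.2 Where a table can occur

The table $g_v$ is *owned* by the plain node $v$. If $v$ is weighted, ownership passes to its hub. If the owner is pruned, the table has no owner. By (1), the kernel of a hub may involve tables that it does not own.

**Lemma 2.** *If a table has an owner, it occurs only in the kernels of that owner and its descendants.*

*Proof.* For a hub $k$, put $\Lambda_k=\{x:x\Rightarrow k\}$. We maintain a set $I_k$ that contains all other owners of tables occurring in the kernel of $k$, with two properties.

1. Each node of $I_k\setminus\Lambda_k$ is hidden and has all its children in $I_k$.
2. Each parent of a node of $I_k$ lies in $I_k\cup\Lambda_k$.

This suffices. After pruning, every node has a directed path to a visible node. By property 1, such a path from $I_k$ must meet $\Lambda_k$. So $I_k$ consists of ancestors of $k$.

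Summation and pruning preserve both properties. Consider a weighting step with new hub $h$. For an existing hub $k$ there are three cases.

*(a) $k\in K$.* All ancestors of $k$ lie in $\Omega\setminus\{m\}$, so no edge into them changes. Existing hidden nodes gain no children. Keep $I_k$. The set $\Lambda_k$ is unchanged.

*(b) $k\notin K$ and $\Lambda_k$ meets $K$.* A hidden path from $K$ to $k$ now starts at $h$. The new $\Lambda_k$ contains $h$, $\partial$, and all old members outside $K$. Add $K\cup D\cup\{h\}$ to $I_k$. The children of $K$ now lie in $K\cup D$, and the parents of the added nodes lie in $K\cup\partial$. Both properties hold.

*(c) $k\notin K$ and $\Lambda_k$ misses $K$.* The set $\Lambda_k$ is unchanged. If $I_k$ misses $K\cup\{m\}$, no member has a parent in $K$, and we keep $I_k$. Otherwise, properties 1 and 2 and the connectedness in (K) force $I_k$ to contain $K\cup D$ and all children of $K$. Add $h$. Its children lie in $I_k$ and its parents lie in $I_k\cup\Lambda_k$.

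In every case where $m\in I_k$, we have added the new owner $h$ of $g_m$.

Finally, let $I_h$ be the union of $K\cup D$ and the sets $I_k$ for hubs $k\in K$. It contains the required owners. We have $\Lambda_h=\partial$, and $\Lambda_k\subseteq K\cup\partial$ for $k\in K$. Both properties follow from (K) and from the properties of those $I_k$. ∎

### A.3 Completeness

Treat the free entries of the tables as indeterminates. All equalities below are identities of rational functions.

Let $X,Y$ be sets of coordinates and $C$ a set of visible nodes. Write $X\perp_dY\mid C$ if the nodes outside $C$ that carry $X$, and those that carry $Y$, are disjoint and d-separated by $C$. We use the following immediate fact.

> **(∗)** Let $n\notin C$ be a sink that carries no coordinate of $X$ and reads the coordinates $L$. If $X\perp_dY\cup L\mid C$, then $X\perp_dY\cup\{n\}\mid C$.

**Lemma 3.** *Every network produced by a derivation has the following properties.*

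*(F1) If $X$ and $Y$ are independent given one value $C=c$, then $X\perp_dY\mid C$.*

*(F2) If $c,c'$ differ exactly on $X\subseteq C$ and $Q(Y\mid c)=Q(Y\mid c')$, then $X\perp_dY\mid C\setminus X$.*

*(H) Consider the hub of $m$, and let $\mathbb K$ be the field generated by the tables other than $g_m$. The $\Delta_{b,j}$ are pairwise nonproportional polynomials of degree one over $\mathbb K$. For each coordinate $y$ and each $(b,j)$, some entry of the margin $\kappa(y\mid b,j)$ has a pole along $\Delta_{b,j}=0$.*

*Proof.* Initially there are no hubs, and the kernel of a hub never changes as a function. It is therefore enough to show that (H) implies (F1) and (F2), and that these imply (H) for the next hub.

**(F1) and (F2) give (H) for the next hub.** By Lemma 2, $\mu_b$ has entries in $\mathbb K$. Let $L$ be the coordinates that $m$ reads. By (K), the set $K\cup\{m\}$ is connected in the moral graph of $\Omega$, and every node of $\partial\setminus\{m\}$ is adjacent to it.

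Suppose $b\ne b'$ differ on $X$. Then $X$ is d-connected to $m$ given $O_{<m}\setminus X$, and hence to $L$ by (∗). By (F2), the laws of $L$ under $\mu_b$ and $\mu_{b'}$ differ. Both sum to one, so $\Delta_{b,j}$ and $\Delta_{b',j}$ are not proportional.

Forms with different $j$ are not proportional either. For all but the last state they are homogeneous in disjoint sets of indeterminates. For the last state they have constant term one.

Likewise, (F1) shows that each coordinate $y$ of $K$ is dependent on $L$ under $\mu_b$. So for some value of $y$, the numerator $\sum_l\mu_b(y,l)g_m(j\mid l)$ is not a multiple of $\Delta_{b,j}$. This proves (H).

**Setup for the other direction.** We induct on the size of an ancestral subnetwork that contains the query. Let $n$ be a sink of it, reading the coordinates $L$. A minus subscript denotes removal of $n$.

If $n$ is not in the query, delete it. If $n$ is weighted, it is isolated in the subnetwork and the reduction is immediate. Otherwise let $\mathbb K$ be generated by all tables except the one that $n$ owns. By Lemma 2, the law of the other nodes has entries in $\mathbb K$.

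Let $\kappa_n$ be the kernel of $n$. For any coordinate $y$ of $n$ and coefficients $\alpha_l\in\mathbb K$,
$$\sum_l\alpha_l\,\kappa_n(y\mid l)=0\text{ for all values of }y\quad\Longrightarrow\quad\text{all }\alpha_l=0. \tag{2}$$
For a plain node this holds because its table is free. For a hub it follows from the distinct poles in (H).

**Proof of (F1).** Remove the members of $C$ from $X$ and $Y$. There are three cases, up to symmetry.

*The node $n$ carries coordinates of $Y$ but not of $X$.* Apply (2) with
$$\alpha_l=Q(x,y_-,l\mid c)-Q(x\mid c)\,Q(y_-,l\mid c).$$
This shows that $X$ is independent of $Y_-\cup L$ given $c$. Induction and (∗) finish the case.

*The node $n$ carries $x\in X$ and $y\in Y$.* If $n$ is plain, a nonconstant variable would be independent of itself. If $n$ is a hub, choose a parent state $(b,j)$ with nonzero probability given $c$. For suitable values, both $Q(x\mid c)$ and $Q(y\mid c)$ have a pole along $\Delta_{b,j}=0$. Their product has a double pole, whereas $Q(x,y\mid c)$ has at most a simple one. So this case cannot occur.

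*The node $n$ is in $C$.* It is plain. For each $l$, let $M_l$ be the matrix with entries $Q(x,y,l,c_-)$, indexed by $(x,y)$. The matrix $\sum_lg_n(c_n\mid l)M_l$ has rank one, and its coefficients are algebraically independent over $\mathbb K$. So every linear combination of the $M_l$ has rank at most one.

Such a space has a common column factor or a common row factor, because $uv^\top+u'v'^\top$ has rank two when both pairs of vectors are independent. Thus, given $c_-$, either $X$ is independent of $Y\cup L$, or $Y$ is independent of $X\cup L$. Induction, (∗) and weak union give the claim.

**Proof of (F2).** If $n\notin C$, then (2) gives $Q(Y_-,L\mid c)=Q(Y_-,L\mid c')$. Induction and (∗) apply.

Suppose $n\in C$. We may assume $n\notin Y$, since otherwise $c_n=c'_n$ and it can be removed from $Y$.

If $n\notin X$, apply the rank argument to the matrices with two rows, indexed by $c_-$ and $c'_-$. One alternative is $Q(Y,L\mid c_-)=Q(Y,L\mid c'_-)$. Then induction, (∗) and weak union finish the proof. The other alternative is
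$$Y\perp\!\!\!\perp L\mid c_-\qquad\text{and}\qquad Q(Y\mid c_-)=Q(Y\mid c'_-). \tag{3}$$

If $n\in X$, substitute $g_n(c_n\mid l)=\epsilon f(l)$ and $g_n(c'_n\mid l)=1-\epsilon f(l)$, and let $\epsilon\to0$. This gives
$$\frac{\sum_lf(l)\,Q(y,l\mid c_-)}{\sum_lf(l)\,Q(l\mid c_-)}=Q(y\mid c'_-)$$
for every positive $f$. So (3) holds here too.

By induction, (3) gives $Y\perp_dL\mid C_-$ and $Y\perp_dX_-\mid C_-\setminus X_-$. Contraction and (∗) give $Y\perp_dX_-\cup\{n\}\mid C_-\setminus X_-$. This is the claim if $n\in X$. Otherwise the claim follows by weak union. ∎

By (F1), an independence that is not a separation in $G_\sigma$ forces a nonzero rational function of the parameters to vanish. There are finitely many derivations and queries. The union of these zero sets has measure zero, which proves Theorem 1. ∎

## B Proofs of Theorem 2 and Proposition 1

**Lemma 4.** *Let $F\subseteq C$. If $Q_\sigma(Y\mid C)$ does not depend on the tables $g_m$, $m\in F$, then it equals $P(Y\mid C\setminus F,\mathrm{do}(F))$.*

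*Proof.* Neither quantity depends on these tables, so make them uniform. Every weighting step then does nothing, and the two quantities agree. ∎

### Proof of Theorem 2

(i) The independence holds at all parameter values, including those at which the variables in $F$ ignore their parents. Apply Theorem 1 to $\mathcal G_{\mathrm{do}(F)}$, where the weighting steps change no edges.

(ii) Suppose the final network contains a hub. Let $k$ be the most recently created of the surviving hubs, and let it be the hub of $m$. We show that the weighting of $m$ can be deleted.

Case (b) of Lemma 2 never occurs for $k$. If it did, $\Lambda_k$ would contain a younger hub from then on, and such a hub survives whenever $k$ does.

Let $N$ be the network just after $m$ is weighted. Form $\widetilde N$ by giving $m$ the other parents of $k$ as its parents, with its former conditional $Q(m\mid\partial\setminus\{m\})$ as kernel. The visible law of $\widetilde N$ is the law just before the step.

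Apply the remaining steps to both networks. We claim that their graphs always differ only by these edges into $m$. The nodes $x\Rightarrow m$ in $\widetilde N$ are exactly the members of $\Lambda_k\setminus\{m\}$. Consider a later weighting step.

- In case (c), none of these nodes lies in $K$. So $K$, $D$ and $\partial$ agree in the two networks.
- In case (a), they all lie in $K\cup\partial$, and $m\in\partial$. In $\widetilde N$ the node $m$ may join $D$, but $K$ and $\partial$ do not change.

In neither case is an edge into $m$ or $k$ redirected. Pruning also agrees, because $k$ survives. This proves the claim.

The parents of $k$ already form a clique in the moral graph, so the two final networks have the same moral graph. Every node is an ancestor of $X\cup Y\cup C$. The separation given by Theorem 1 therefore holds in $\widetilde N$ too. By Lemma 1, the independence survives deletion of the step, contrary to the hypothesis.

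So no hub survives, and no table $g_m$ with $m\in F$ occurs in the final network. Lemma 4 completes the proof. ∎

### Proof of Proposition 1

Let $k$ be the hub of $m$, suppose it survives, and let $w$ be a witness for $m$. We first show that $w\Rightarrow k$ in the final network.

Consider a directed path from $w$ whose later vertices are outside the final retained set. A weighting step can break it only by redirecting an edge out of $K$. The last visible node before that edge lies in $\partial$, so the path can be rerouted through the new hub. Apply this to the path from $w$ to the argument of the weight until $m$ is weighted. That argument is a parent of $k$. Extend the path to $k$ and continue in the same way.

Now delete $C$ from the moral graph of the final network, and let $\Gamma$ be the union of the components that meet $Y$. If $k\in\Gamma$, then $w$ is d-connected to $Y$ given $C\setminus\{w\}$. By Theorem 1, this contradicts the definition of a witness.

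So $\Gamma$ contains no hub. The conditional $Q_\sigma(Y\mid C)$ is computed from the kernels that involve $\Gamma$, and these are all plain. Lemma 4 applies. ∎

## C Proof of Theorem 3

### C.1 Splitting a kernel

**Lemma 5.** *Let $q$ be the kernel of a derivation. Partition its unweighted variables as $R_1\cup R_2$, and each $R_i$ as $S_i\cup T_i$. Let $q_i$ be the product of the chain rule factors of $q$ for $R_i$. Suppose that, for all parameter values, $\sum_{T_1}q_1$ is free of $T_2$ and $\sum_{T_2}q_2$ is free of $T_1$. Then*
$$\sum_{T_1,T_2}q=\Big(\sum_{T_1}q_1\Big)\Big(\sum_{T_2}q_2\Big).$$

*Proof.* Let $G_0$ be the graph of the derivation. The kernel $q_1$ arises by weighting all of $R_2$. Let $G_1$ be its graph, and let $E_1$ be the ancestors of $S_1$ in $G_1$ that lie in $R_1$. Define $G_2$ and $E_2$ symmetrically, and put $E=E_1\cup E_2$.

By Theorem 1, no vertex of $T_2$ is an ancestor of $S_1$ in $G_1$. Hence the margin $r_1$ of $q_1$ on $E_1$ is free of $T_2$. Likewise the margin $r_2$ is free of $T_1$. Weighting preserves directed edges into unweighted vertices, so $E\cup F$ is ancestral in $G_0$.

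Take the network of $q$ and allow its kernels to vary freely, as Lemma 1 permits. We claim that $r_1$ and $r_2$ do not depend on the kernel of any $w\in(T_1\cup T_2)\setminus E$.

To see this, add a first visible variable $\iota\to w$ that selects between two kernels for $w$. The weighting rule preserves the property that every child of $\iota$ other than $w$ is a child of $w$. Since $w$ is not an ancestor of $E_i$ in $G_i$, neither is $\iota$. The claim follows from Lemma 1.

Make all these variables uniform and independent of their parents. This changes none of $r_1$, $r_2$ and $q(E\mid F)$. In the modified network, $r_i$ is the product of the chain rule factors of $q(E\mid F)$ for $E_i$. Hence $q(E\mid F)=r_1r_2$. Summing over $E\cap T_1$ and $E\cap T_2$ gives the result. ∎

We also need an observation about an obstruction $B$:

> **(O)** A reachable set that contains all sinks of $B$ contains $B$.

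Indeed, while the current set contains $B$, no other member of $B$ is a sink of that set, and $B$ lies in one district. By (O) and (N4), the sinks of an obstruction in an identifying candidate never all lie in one district of $H[S]$.

### C.2 Sufficiency

Suppose every obstruction has at least three sinks. The nested constraints hold when $G=H$, by (N2). Now let $\mathcal G$ satisfy $\mathcal A_1$–$\mathcal A_3$, and suppose $P\in\mathcal N(H)$ at a generic parameter. By Theorem 1, this holds at every parameter. Below we use sets reached from $V\setminus\{Z\}$, and write $T=V\setminus(S\cup\{A,Z\})$.

**Step 1: removing the treatment mechanism.** Let $D\subseteq S$ be such a reachable set. Its parents lie in $S\cup\{A\}$, so $q_D$ is free of $T$ and $Z$.

At $Z=z$, the kernel $q_D$ is computed from $P(\cdot\mid z)$. It therefore involves only the rows of $g_A$ with $Z=z$. Its value at $z'\ne z$ is the same and involves none of those rows. So $q_D$ does not depend on $g_A$.

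Let $g_A$ ignore the parents of $A$ and tend to the point mass at $a$. Each $q_R$, evaluated at $A=a$, converges to a kernel $\bar q_R$ for $R\setminus\{A\}$. This limit is obtained by applying the same derivation to $P(\cdot\mid\mathrm{do}(a))$ and omitting any step on $A$. To see this, induct along the derivation. The limits are positive and normalized, so conditionals converge and the mass on $A\ne a$ vanishes.

The laws $P(\cdot\mid\mathrm{do}(a))$ are exactly the positive laws of $\mathcal G-A$. So Theorem 1 and Lemma 5 apply to the kernels $\bar q_R$. For $D\subseteq S$ we have $\bar q_D=q_D|_{A=a}$.

**Step 2: induction over reachable sets.** Put $\pi_R=\sum_{T\cap R}\bar q_R$. We prove, by induction on $|R|$, that the districts $D$ of $H[S\cap R]$ are reachable from $R$ and that
$$\pi_R=\prod_D\bar q_D. \tag{4}$$

Three cases are quick.

- If $R\subseteq S$, then (4) follows from (N1).
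- If $R$ has a sink outside $S$, delete it and use induction.
- If $R$ has several districts, split it into two unions of districts $R_1,R_2$. By induction, $\pi_{R_1}$ and $\pi_{R_2}$ are free of $T$. Lemma 5 gives $\pi_R=\pi_{R_1}\pi_{R_2}$, and (4) follows.

In the remaining case, the last vertex of $R\setminus S$ has a child in $S$, so it is $A$. Thus $R$ is an obstruction. Its set of sinks $\Sigma$ has at least three members, not all in one district of $H'=H[S\cap R]$. By induction,$$\sum_y\pi_R=\pi_{R\setminus\{y\}}=\prod_{D'\text{ a district of }H'-y}\bar q_{D'}\qquad(y\in\Sigma). \tag{5}$$
Let $G'$ be the graph of $\pi_R$ given by Theorem 1.

*Claim.* If $v$ lies in the district $D$ of $H'$, then the chain rule factor of $\pi_R$ for $v$ depends only on $D\cup\mathrm{pa}_H(D)$.

Suppose it depends on another variable $u$. Then $G'$ has a path from $u$ to $v$ whose intermediate vertices are colliders that precede $v$.

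If some $y\in\Sigma$ is off this path, the path survives summing out $y$. By Theorem 1, the chain rule factor for $v$ in $\pi_{R\setminus\{y\}}$ depends on $u$. This contradicts (5).

So the path contains all of $\Sigma$. Choose two members $y_1,y_2$ of $\Sigma$ that are consecutive along the path and lie in different districts of $H'$. The subpath between them avoids a third member $y_3$. By Theorem 1, $y_1$ and $y_2$ are dependent in $\pi_{R\setminus\{y_3\}}$ given all other retained variables. But they are sinks in different districts, so no factor in (5) involves both. This contradiction proves the claim.

Now write $\pi_R=\prod_Df_D$, where $f_D$ is the product of the chain rule factors for $D$. Fix $D$ and choose $y\in\Sigma\setminus D$. By the claim, $y$ occurs only in the factor of its own district. Summing out $y$ therefore leaves the chain rule factors for $D$ unchanged. The set $D$ is a district of $H'-y$, so it is reachable, and (5) gives $f_D=\bar q_D$. This proves (4).

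**Step 3: conclusion.** For $R=V\setminus\{Z\}$, equation (4) reads
$$P(S\mid z,\mathrm{do}(a))=\prod_Dq_D\Big|_{A=a}.$$
The right side is free of $z$. Summing over $S\setminus\{Y\}$ gives $\psi_H(y;a)=P(y\mid\mathrm{do}(a))$. ∎

### C.3 Necessity

Let $B$ be an obstruction with exactly two sinks $y_1,y_2$. They lie in different districts of $H[S]$. Let $G$ be $H$ with the edge $y_1\leftrightarrow y_2$ added.

By (O), every reachable set of $H$ that contains both sinks contains $B$. So the new edge changes no district of any reachable set, and it changes no parent sets. The two graphs have the same reachable sets and derivations, and $\mathcal N(G)=\mathcal N(H)$.

Let $\mathcal G$ have one hidden binary parent for each bidirected edge of $G$. It is covered by $\mathcal A_1$–$\mathcal A_3$. By (N2) and (N3), any $\beta$ with the first property of a diagnostic vanishes at all its parameter values.

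It remains to show that $\psi_H$ is wrong for almost all of them. We describe binary variables; for larger state spaces, split the states into two groups.

For each vertex of $S\setminus\{Y\}$, choose one child in $S$. The chosen edges form a tree directed toward $Y$. Let each vertex of $S$ be the sum, modulo two, of its tree parents and an independent noise bit with a small positive mean. At $y_1$ and $y_2$, also add their common hidden parent, a fair coin. Let all other variables be independent and uniform.

Under $\mathrm{do}(a)$, the coin enters $Y$ twice and cancels, so $Y=0$ with probability close to one. By (N2) applied to $G$, each factor $q_D$ of the formula equals $P(D\mid\mathrm{do}(V\setminus D))$. The product of these factors gives the districts of $y_1$ and $y_2$ independent copies of the coin. Hence $\psi_H(0;a)=1/2$.

The difference $\psi_H(0;a)-P(Y=0\mid\mathrm{do}(a))$ is thus a nonzero rational function of the parameters, and it is nonzero almost everywhere. No diagnostic exists. ∎
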